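# Distributed on-line multidimensional scaling from received packets: global convergence and localization time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study anchor-free localization of $N$ fixed sensors in the broadcast model of Morral and Bianchi. In each slot a random node transmits. With a known probability, at least $\kappa>0$, every other node obtains the packet and an unbiased estimate of its squared distance to the sender, of variance at most $\sigma^2$. We give an on-line multidimensional scaling algorithm in which each node updates and sends a bounded number of reals. If the nodes do not lie in a hyperplane and the measurements have densities, it converges almost surely to the principal eigenvectors, to their eigenvalues, and to the true positions up to one rigid motion. No stability assumption is needed. For networks of diameter at most one that are well spread in every direction, a refined version reaches root-mean-square error $\varepsilon\le 1/2$, with any fixed confidence, within
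$$O\Big(\kappa^{-1}\big(\log\min(N,\kappa^{-1})+\log\varepsilon^{-1}+\sigma^2\varepsilon^{-2}\big)\Big)$$
slots. For Gaussian noise with $\sigma\le1$, a common reception probability $\kappa\le1/2$ and small $\varepsilon\ge 1/N$, this order is optimal among all protocols that measure only the packets they receive.

**Keywords:** Multidimensional scaling, Wireless sensor networks, Localization, Oja's algorithm, Distributed stochastic approximation, Lower bounds

## 1. Introduction

The data collected by a wireless sensor network are of little use until the sensors know where they are. Inexpensive radios can estimate distances from the received signal strength. The MDS-MAP method [2] turns these distances into coordinates through the principal components of a similarity matrix, usually at a fusion center.

Morral and Bianchi [1] proposed a distributed on-line version based on Oja's rule. Their main theorem assumes that the iterates stay in a fixed compact set. It asserts convergence to some eigenvectors of the similarity matrix, which need not be the principal ones. It therefore does not guarantee that the positions are recovered, and it gives no rate.

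We keep their model and change the recursion; Remark 1 explains why a change is needed. The new algorithm uses one broadcast per slot instead of two. We prove the following.

- **Global convergence** (Theorem 1). For a configuration of full dimension, and measurements with densities and finite variances, the principal eigenvectors, the eigenvalues and the positions are recovered almost surely. We need no boundedness assumption and no gap between the nonzero eigenvalues.
- **A rate uniform in the network size** (Theorem 2). For well-spread networks, after an explicit burn-in and outside an event of prescribed probability, each node has truncated mean squared error $O(1/(\kappa n))$ after $n$ slots. The constant does not depend on $N$.
- **The localization time** (Theorems 3 and 4). A refinement step achieves the bound in the abstract. Under the restrictions given there, unlimited memory and packet length cannot improve its order.

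Section 2 sets out the model and reviews earlier work, and Section 3 recalls centralized MDS-MAP. Section 4 contains the distributed algorithm and its analysis. Sections 5 and 6 treat the refinement and the lower bound, and Section 7 concludes.

## 2. The framework

### 2.1. Network model

Node $i\in\{1,\dots,N\}$ is located at $z_i\in\mathbb R^p$, with $p\in\{2,3\}$, and $d_{ij}=|z_i-z_j|$. The unit of length is chosen so that all $d_{ij}\le1$. Only distances are observed, so in the analysis we may choose the axes such that
$$\sum_i z_i=0,\qquad \Sigma:=\frac1N\sum_i z_iz_i^T=\operatorname{diag}(s_1,\dots,s_p),\qquad s_1\ge\dots\ge s_p .$$
Then $|z_i|\le1$ and $\operatorname{tr}\Sigma\le1/2$. We always assume $s_p>0$. The network is called **$\mu$-spread** if $s_p\ge\mu$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. An *array* $f$ assigns a vector $f(i)$ to each node. Its mean is $\bar f$, and
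$$\|f\|_N^2=\frac1N\sum_i|f(i)|^2,\qquad \operatorname{Cov}(f,g)=\frac1N\sum_i(f(i)-\bar f)(g(i)-\bar g)^T .$$
The error of an array $v$ of estimated positions is
$$\operatorname{RMSE}(v)=\min_{O^TO=I,\ b\in\mathbb R^p}\|v-Oz-b\|_N .$$

### 2.2. Received signal model

In slot $n$, a measurement $D_n(i,j)$ is available to node $i$ if $A_n(i,j)=1$, where $A_n(i,j)$ is Bernoulli with known parameter $q_{ij}>0$. All these variables are independent, their laws do not depend on $n$, and
$$\mathbb E D_n(i,j)=d_{ij}^2,\qquad \operatorname{Var}D_n(i,j)\le\sigma^2,\qquad D_n(i,i)=0 .$$
Two examples are the following, with $\xi$ standard normal.

- The *Gaussian model* is $D=d^2+\sigma\xi$.
- The *log-normal shadowing model* of [1] is, after bias correction, $D=d^2e^{\tau\xi-\tau^2/2}$, with $\sigma^2=e^{\tau^2}-1$.

We fix a number $\nu\ge1+2\sigma^2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\mu$ and $\nu$ and may change from line to line.

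### 2.3. Overview of related techniques

**Distributed methods.** Gossip PCA [3] computes a leading eigenvector from random sparsifications of a matrix. The closest finite-time result is that of Mallmann-Trenn, Musco and Musco [4]. They run Oja's iteration without normalization and finish with a local Cholesky factorization, as in [5]; we borrow this design. Their target is the communication matrix itself, and their bound involves powers of $\log N$ and the gaps between the leading eigenvalues.

DILAND [6] converges almost surely under noise, but needs anchors that surround the network. With exact distances and random pairwise meetings, Gąsieniec et al. [7] localize anonymous agents in $O(N(\log N/N)^{1/(p+1)})$ meetings per agent. For $\kappa=1/N$ and $\sigma=0$, Theorem 3 reaches any inverse polynomial accuracy with $O(\log N)$ receptions per node on average. Their solution is exact and uses no clock, whereas ours uses a slot counter and a spread assumption, and has fixed confidence.

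**Centralized methods.** Vishwanath and Arias-Castro [8] show that classical scaling, given all pairwise distances and noise with more than four moments, attains the minimax error $\sigma/\sqrt N$. For fixed $\sigma>0$ and fixed confidence, Theorem 3 gives the same order at $\kappa n=N$, with two moments and no fusion center. Matrix completion by alternating minimization needs few entries [9, 10], and on-line gradient methods are available [11]. These methods start from a centralized spectral computation.

**Borrowed tools.** Our iteration is a noisy power method [12] with growing blocks [13], read out through a Nyström formula [14]. The proofs use U-statistics [15], the discrete Levinson theorem [16], Wilkinson's argument for the QR algorithm [17], and the two-point method [18]. The refinement descends the squared-distance stress of [19].

## 3. Centralized MDS-MAP

### 3.1. Batch MDS

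Let $Z$ have rows $z_i^T$, let $S=(d_{ij}^2)$, and let $J_\perp=I-\mathbf 1\mathbf 1^T/N$. The similarity matrix is
$$M=-\tfrac12J_\perp SJ_\perp=ZZ^T .$$
Its nonzero eigenvalues are $\lambda_k=Ns_k$. If $u_1,\dots,u_p$ are corresponding orthonormal eigenvectors, then $(\sqrt{\lambda_1}u_1,\dots,\sqrt{\lambda_p}u_p)=ZO$ for some orthogonal $O$.

### 3.2. On-line MDS

Oja's subspace rule [20] follows the vector field $MU-UU^TMU$ on $N\times p$ matrices. The algorithm of [1] replaces $MU$ and $U^TMU$ by local estimates, which are respectively linear and quadratic in $U$.

**Remark 1.** The recursion analyzed in [1] is equivariant: replacing $U_0$ by $U_0O$, with $O$ orthogonal, replaces every $U_n$ by $U_nO$. Take $p=2$, $\lambda_1>\lambda_2$, and $U_0$ with a law invariant under right rotations. Let $O_\phi$ be the rotation of angle $\phi$. The events $\{U_nO_\phi\to(\pm u_1,\pm u_2)\}$, for $0\le\phi<\pi/2$, are disjoint and equally likely. Each therefore has probability zero. Thus the conclusion of Theorem 1 below fails for that recursion.

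## 4. Distributed on-line MDS-MAP

### 4.1. Communication model

We use one asynchronous transmission sequence in the sense of [1]. In slot $n$, a uniformly chosen node $\iota_n$ broadcasts. Node $i\ne\iota_n$ receives the packet if $Q_{n,i}=1$, where $Q_{n,i}$ is Bernoulli with parameter $q>0$. These choices are independent of each other and of the measurements. As in [1], the nodes know $n$, $N$ and the probabilities, and compute with real numbers. Set
$$\kappa=q\min_{i\ne j}q_{ij},\qquad \theta=\kappa+\frac1N,\qquad \ell=\lceil\log_2(2/\theta)\rceil .$$

Node $i$ uses only $D_n(i):=D_n(i,\iota_n)$, with the weight
$$w_n(i)=\frac{Q_{n,i}A_n(i,\iota_n)}{q\,q_{i\iota_n}}\quad(i\ne\iota_n),\qquad w_n(\iota_n)=1 .$$
Given $\iota_n$, this weight is independent of $D_n(i)$, has mean one, and has second moment at most $1/\kappa$.

### 4.2. Preliminaries: unbiased estimates

A *round* is a block of $T\ge2$ consecutive slots. For vectors $f_n,g_n$ indexed by these slots, node $i$ forms
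$$\langle f\rangle_i=\frac1T\sum_n w_n(i)f_n,\qquad [f,g]_i=\frac{T}{T-1}\Big(\langle1\rangle_i\langle fg^T\rangle_i-\langle f\rangle_i\langle g\rangle_i^T\Big).$$
An array $f$ inside these brackets stands for $f_n=f(\iota_n)$, and $D$ stands for $D_n(i)$. Only running sums are needed. Expanding the product gives
$$[f,g]_i=\frac1{T(T-1)}\sum_{n<n'}w_n(i)w_{n'}(i)(f_n-f_{n'})(g_n-g_{n'})^T. \tag{1}$$
So the bracket is unchanged when constants are added to $f$ or $g$. By Cauchy–Schwarz,
$$|[f,g]_i|^2\le\operatorname{tr}[f,f]_i\,\operatorname{tr}[g,g]_i. \tag{2}$$

**Lemma 1.** *Consider a round with $m=\kappa T\ge1$. Number its slots from $1$ and condition on the past.*

*(a) If $f_n,g_n$ are fixed square-integrable functions of $(\iota_n,D_n(i))$, then $\langle f\rangle_i$ and $[f,g]_i$ are unbiased for $\mathbb Ef_1$ and for the covariance of $f_1$ and $g_1$. Moreover,*
$$\operatorname{Var}\langle f\rangle_i\le\frac{\mathbb E|f_1|^2}m,\qquad \operatorname{Var}[f,g]_i\le\frac2m\,\mathbb E\big(|f_1-f_2|^2|g_1-g_2|^2\big).$$

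*(b) Let $x$ be an array and $y(i)=-\frac12[x,D]_i$. For some $b$ not depending on $i$,*
$$\mathbb Ey(i)=\operatorname{Cov}(x,z)z_i+b,\qquad \operatorname{Var}y(i)\le\frac{\nu\|x\|_N^2}m,\qquad \operatorname{Var}\operatorname{Cov}(z,y)\le\frac{\nu\theta\|x\|_N^2}m .$$

*Proof.* (a) The claims on $\langle f\rangle_i$ follow from independence of the slots. By (1), the bracket is a U-statistic with kernel $w_1w_2k$, where $k=\frac12(f_1-f_2)(g_1-g_2)^T$. This gives its mean.

The kernel has second moment at most $\kappa^{-2}\mathbb E|k|^2$. Its conditional mean given one slot has second moment at most $\kappa^{-1}\mathbb E|k|^2$. Hoeffding's variance formula [15] then gives the bound $(4/m+4/m^2)\mathbb E|k|^2\le 8\,\mathbb E|k|^2/m$.

(b) The mean follows from $d_{ij}^2=|z_i|^2+|z_j|^2-2z_j^Tz_i$. Given the senders, $(D_1(i)-D_2(i))^2$ has mean at most $\nu$. Also $\mathbb E|x(\iota_1)-x(\iota_2)|^2\le2\|x\|_N^2$. Part (a) gives the first variance bound.

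Now condition $\operatorname{Cov}(z,y)=N^{-1}\sum_iz_iy(i)^T$ on the senders. The $y(i)$ become independent, so the expected conditional variance is at most $\nu\|x\|_N^2/(mN)$. The conditional mean is the same statistic with unit weights and exact distances. By the first bound in that case and Jensen's inequality, its variance is at most $\|x\|_N^2/T=\kappa\|x\|_N^2/m$. Adding the two terms completes the proof. ∎

The factor $\theta$ in the last bound is essential. It lets the network amplify a weak common signal while each node hears only a bounded number of packets per round on average.

### 4.3. Main algorithm

The parameters are $\alpha>0$ and an integer $K\ge2$. After $K$ seeding slots, round $r=0,1,\dots$ lasts
$$T_r=\lceil K/\kappa\rceil\,2^{\max(r-\ell,0)}$$
slots. We put $m_r=\kappa T_r$.

> **Algorithm 1: distributed on-line MDS**
>
> **[Seeding]** Each node $i$ draws $\eta_i\sim\mathcal N(0,I_p)$. In slot $n\le K$, the sender broadcasts a fresh $\eta'_n\sim\mathcal N(0,I_p)$. Node $i$ sets
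> $$x_0(i)=\eta_i+\sqrt{\kappa/K}\sum_{n\le K}w_n(i)D_n(i)\eta'_n .$$
>
> **[Communication]** In round $0$, each sender broadcasts its value of $x_0$. In round $r\ge1$, it broadcasts its values of $x_{r-1}$ and $y_{r-1}$, which determine its value of $x_r$.
>
> **[Update]** At the end of round $r$, node $i$ sets
> $$y_r(i)=-\tfrac12[x_r,D]_i,\qquad x_{r+1}(i)=\alpha x_r(i)+y_r(i). \tag{3}$$
>
> **[Output]** At the end of round $r+1$, using that round's brackets, node $i$ computes the Cholesky factorization $LL^T$ of the symmetric part of $[x_r,y_r]_i$. It sets
> $$\widehat Z(i)=L^{-1}\langle y_r(i)-y_r\rangle_i,\qquad \Lambda(i)=N\,L^{-1}[y_r,y_r]_i\,L^{-T}. \tag{4}$$

Let $\widehat Z_n(i)$ be the latest position output after slot $n$, and let $\lambda_{n,1}(i)\ge\dots\ge\lambda_{n,p}(i)$ be the eigenvalues of the latest $\Lambda(i)$. Let $u_{n,k}(i)$ be the $k$th coordinate of $\widehat Z_n(i)$ divided by $\sqrt{\lambda_{n,k}(i)}$. Undefined outputs are set to zero.

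A packet carries at most $2p$ reals, and a node updates $O(p^2)$ reals. Up to a scalar factor, (3) is a block Oja step without normalization. The outputs are never fed back.

### 4.4. Convergence analysis

Put $\Gamma_r=\operatorname{Cov}(z,x_r)$. When it is invertible, let $\Gamma_r=O_rF_r$ be its QR factorization, with $F_r$ upper triangular and of positive diagonal. Define arrays $R_r$ and $\zeta_r$ by
$$x_r(i)=\bar x_r+\Gamma_r^T\big(\Sigma^{-1}z_i+R_r(i)\big),\qquad y_r(i)=b_r+\Gamma_r^T\big(z_i+\zeta_r(i)\big), \tag{5}$$
where $b_r$ is the vector of Lemma 1(b). Thus $\bar R_r=0$ and $\operatorname{Cov}(z,R_r)=0$, while $\zeta_r$ is centered given the past of round $r$. With the brackets of round $r+1$, define
$$\mathcal E_r(i)=\big|\langle z_i+\zeta_r(i)-z-\zeta_r\rangle_i-z_i\big|^2+\big|[z,z]_i-\Sigma\big|^2+\operatorname{tr}[\zeta_r,\zeta_r]_i+\operatorname{tr}[R_r,R_r]_i .$$

**Proposition 1.** *Suppose that the network is $\mu$-spread, that $\Gamma_r$ is invertible, and that the outputs at time $n$ come from $(x_r,y_r)$. Then, for every $i$,*
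$$\operatorname{err}_n(i):=\min\Big\{1,\ |\widehat Z_n(i)-O_r^Tz_i|^2+\frac1{N^2}\sum_k(\lambda_{n,k}(i)-\lambda_k)^2\Big\}\le C\,\mathcal E_r(i).$$

All nodes share the same $O_r$, although each has its own Cholesky factor. The condition number of $\Gamma_r$ does not enter the bound. We can now state the main convergence results.

**Theorem 1.** *Assume $s_p>0$ and that the measurements $D_n(i,j)$, $i\neq j$, have densities. For any $\alpha>0$ and $K\ge2$, the following hold almost surely.*

1. *The vectors $u_{n,1},\dots,u_{n,p}$ converge to orthonormal eigenvectors of $M$ associated with $\lambda_1,\dots,\lambda_p$, in this order.*
2. *For all $i$ and $k$, $\lambda_{n,k}(i)\to\lambda_k$.*
3. *There is one random orthogonal matrix $O$ such that $\widehat Z_n(i)\to O^Tz_i$ for all $i$.*

*Without densities, the same holds for every $\alpha>0$ outside a countable set.*

**Theorem 2.** *Let the network be $\mu$-spread. Let $0<\alpha\le\mu/8$, $0<\delta<1/2$ and $K\ge C\delta^{-4}$. There are decreasing events $\mathcal G_n$, determined by the first $n$ slots, with $\mathbb P(\bigcap_n\mathcal G_n)\ge1-\delta$, such that*
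$$\max_i\ \mathbb E\big[\operatorname{err}_n(i)\mathbf 1_{\mathcal G_n}\big]\le\frac C{\kappa n}\qquad\text{for all } n\ge n_0:=16(\ell+K)\lceil K/\kappa\rceil .$$
*On $\mathcal G_n$, the matrix $\Gamma_r$ used to define $\operatorname{err}_n$ is invertible.*

The proofs are in Appendices A to C. Since $\ell\le\lceil\log_2(2/\kappa)\rceil$, the burn-in is bounded uniformly in $N$. For fixed $\kappa$ and large $N$, a fixed accuracy is thus reached before most nodes have transmitted at all.

## 5. Position refinement: distributed stress descent

The bound of Theorem 2 does not vanish with $\sigma$, because the choice of senders is itself a source of noise. We remove this effect by working with residuals. Let $\Pi$ be the projection onto the ball of radius $2$ centered at the origin, and let $\varepsilon_k=\varepsilon_0(1-\mu/4)^k$.

> **Algorithm 2: refinement**
>
> **[Initialization]** Stop Algorithm 1 at time $n_1$ and set $v_0(i)=\Pi(\widehat Z_{n_1}(i))$.
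>
> **[Round $k\ge0$]** For $\lceil K'(1+\sigma^2/\varepsilon_k^2)/\kappa\rceil$ slots, each sender broadcasts its value of $v_k$. Node $i$ forms the residuals $\rho_n=D_n(i)-|v_k(i)-v_k(\iota_n)|^2$. At the end of the round it sets
> $$v_{k+1}(i)=\Pi\big(v_k(i)-\tfrac12[v_k,\rho]_i\big).$$

**Proposition 2.** *Let the network be $\mu$-spread. Suppose that $|v(i)|\le2$ for all $i$, that $|\bar v|\le1/2$, and that $e=\operatorname{RMSE}(v)\le\mu/40$. A round with $m=\kappa T\ge1$ turns $v$ into an array $v'$ satisfying*
$$\mathbb E\operatorname{RMSE}(v')^2\le(1-\mu/2)^2e^2+C\frac{\sigma^2+e^2}m,\qquad \mathbb E\|v'-v\|_N^2\le C\Big(e^2+\frac{\sigma^2}m\Big).$$

**Theorem 3.** *Let $0<\delta<1/2$. One can choose $\alpha,K,K',\varepsilon_0$ and $C_\delta$ depending only on $(\mu,\nu,\delta)$, and $n_1$ depending also on $(\kappa,N)$, with the following property. For every $\mu$-spread network, every $\varepsilon\in(0,1)$ and every*
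$$n\ge\frac{C_\delta}\kappa\Big(\ell+\log\frac1\varepsilon+\frac{\sigma^2}{\varepsilon^2}\Big), \tag{6}$$
*the positions held after slot $n$ have RMSE at most $\varepsilon$ with probability at least $1-\delta$.*

Both proofs are in Appendix D. The algorithm does not need to know $\varepsilon$.

## 6. A matching lower bound

In this section $q_{ij}=1$, so $\kappa=q$. In a *packet-ranging protocol*, the sender may broadcast any function of what it knows, and each receiver obtains that message together with $D_n(i)$. Nodes may have identities, unlimited memory, shared randomness, and advance knowledge of all $\iota_n$ and $Q_{n,i}$. They make no other measurements.

Algorithms 1 and 2 form such a protocol. The model of [1] also allows measurements to nodes that are not transmitting, and the lower bound does not cover protocols that use them.

**Theorem 4.** *There are absolute constants $c,\varepsilon_*>0$ such that the following holds. Let $\mu\le1/200$, $q\le1/2$, $\sigma\le1$ and $1/N\le\varepsilon\le\varepsilon_*$. Suppose that, on every $\mu$-spread network, a packet-ranging protocol has RMSE at most $\varepsilon$ after $n$ slots with probability at least $0.9$. In the Gaussian model, and in the log-normal model with $p=3$,*
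$$n\ge\frac cq\Big(\ell+\log\frac1\varepsilon+\frac{\sigma^2}{\varepsilon^2}\Big).$$
*In the log-normal model with $p=2$, this holds with the last term divided by $\log(1/\varepsilon)$.*

The proof is in Appendix E. The three terms are the costs of agreeing on a frame, of reaching almost all nodes, and of averaging the noise.

## 7. Conclusion

A linear block iteration with a local Cholesky read-out recovers the positions almost surely, without a stability assumption. For well-spread networks its rate is uniform in $N$. After refinement, its localization time has the optimal order in the setting of Theorem 4, apart from one logarithm for planar log-normal noise. We have not optimized the dependence on $\mu$ and $\delta$. As in [1], every pair of nodes must be measurable with positive probability.

## Appendix A. Proof of Proposition 1

Drop the indices and write $\mathcal E=\mathcal E_r(i)$. We may assume $\mathcal E\le c$, since otherwise the claim is trivial.

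Let $H$ be the symmetric part of $[\Sigma^{-1}z+R,\,z+\zeta]_i$. By (2),
$$|H-I|+\big|[z+\zeta,z+\zeta]_i-\Sigma\big|\le C\sqrt{\mathcal E}.$$
The Cholesky map is smooth near $I$. Hence $O^THO=L'L'^T$ with $|L'-I|\le C\sqrt{\mathcal E}$.

By (5), the matrix factorized by node $i$ is $\Gamma^TH\Gamma=(F^TL')(F^TL')^T$. Uniqueness of the Cholesky factor gives $L=F^TL'$, so $L^{-1}\Gamma^T=L'^{-1}O^T$. Substituting in (4),
$$\widehat Z(i)=L'^{-1}O^T\langle z_i+\zeta(i)-z-\zeta\rangle_i,\qquad \frac{\Lambda(i)}N=L'^{-1}O^T[z+\zeta,z+\zeta]_i\,O\,L'^{-T}.$$
These lie within $C\sqrt{\mathcal E}$ of $O^Tz_i$ and $O^T\Sigma O$ respectively. Weyl's inequality gives the bound on the eigenvalues. ∎

## Appendix B. Proof of Theorem 1

We use the following case of the discrete Levinson theorem of Benzaid and Lutz [16]. Its dichotomy condition holds for every constant invertible diagonal matrix, including those with repeated entries.

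> Let $\Phi$ be symmetric positive definite. Suppose that $\sum_r\|E_r\|<\infty$ and that every $\Phi+E_r$ is invertible. Then $(\Phi+E_{r-1})\cdots(\Phi+E_0)=(I+o(1))\Phi^rB$ for some invertible $B$.

**Step 1: the linear system.** Let $X_r$ have rows $x_r(i)^T$. Then (3) reads $X_{r+1}=(\alpha I+M_r)X_r$, where $M_r$ depends only on the senders, weights and measurements of round $r$, and $M_r\mathbf 1=0$. Lemma 1(b) gives $J_\perp\mathbb EM_r=M/N$ and, for fixed $N$, $\mathbb E\|M_r-\mathbb EM_r\|=O(m_r^{-1/2})$. Since $m_r$ eventually doubles,
$$\sum_r\|M_r-\mathbb EM_r\|<\infty\quad\text{a.s.} \tag{7}$$

The columns of $\widetilde X_r=J_\perp X_r$ evolve in $\mathcal H=\mathbf 1^\perp$ under $\alpha I+J_\perp M_r$. Given the senders and weights, the determinant of this operator is a polynomial in the measurements, equal to $\alpha^{N-1}$ at the origin. It is therefore a.s. nonzero when the measurements have densities. In general, $J_\perp M_r$ has at most $N$ eigenvalues and its law does not depend on $\alpha$. So only countably many $\alpha$ make some step singular with positive probability.

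The quoted theorem on $\mathcal H$, with $\Phi=\alpha I+M/N$, now gives
$$\widetilde X_r=(I+o(1))\Phi^rB\widetilde X_0 .$$

**Step 2: the limiting frame.** Let $U=Z(N\Sigma)^{-1/2}$ and $\Psi=\alpha I+\Sigma$. Then $\Phi U=U\Psi$, and $\Phi=\alpha I$ on the orthogonal complement of the columns of $U$.

Condition on everything except the $\eta_i$. This fixes $B$, and $U^TB\widetilde X_0$ has a density. Its leading minors are a.s. nonzero, so it equals $L_*F_*$, where $L_*$ is invertible lower triangular and $F_*$ is upper triangular with positive diagonal.

Set $F'_r=F_*^{-1}\Psi^{-r}$. Since $\alpha^r\Psi^{-r}\to0$,
$$\Phi^rB\widetilde X_0F'_r=U\Psi^rL_*\Psi^{-r}+o(1)\longrightarrow UL_\infty .$$
Here $L_\infty$ is the block diagonal part of $L_*$, with blocks given by equal values of $s_k$. It is invertible. Consequently
$$\widetilde X_rF'_r\to UL_\infty,\qquad \Gamma_rF'_r\to(\Sigma/N)^{1/2}L_\infty .$$
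So $\Gamma_r$ is eventually invertible and $\widetilde X_r\Gamma_r^{-1}\to Z\Sigma^{-1}$, which means $R_r\to0$.

The matrix $F'_r$ is upper triangular with positive diagonal, so $O_r$ is also the orthogonal QR factor of $\Gamma_rF'_r$. Hence $O_r$ converges to a block diagonal orthogonal matrix $O$, and $O$ commutes with $\Sigma$.

**Step 3: the outputs.** The rows of $(M_r-\mathbb EM_r)\widetilde X_r\Gamma_r^{-1}$ are the $\zeta_r(i)^T$, so $\zeta_r\to0$ by (7). By Lemma 1(a) and $\sum_r1/m_r<\infty$, every weighted frequency $\langle\mathbf 1_{\{\iota=j\}}\rangle_i$ tends a.s. to $1/N$. The brackets of arrays are continuous functions of the arrays, of these frequencies and of $T/(T-1)$. It follows that $\mathcal E_r(i)\to0$.

Proposition 1, with $\mu=s_p$, proves claims 2 and 3. Finally, $M(ZO)=(ZO)N\Sigma$ and $(ZO)^T(ZO)=N\Sigma$, which proves claim 1. ∎

## Appendix C. Proof of Theorem 2

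**Step 1: seeding.** We show that
$$\mathcal A_0=\big\{\Gamma_0\text{ is invertible and }\|\Gamma_0^{-1}\|^2\le C\delta^{-3}/\theta\big\}$$
has probability at least $1-\delta/2$.

For $n\le K$, let $\beta_n=N^{-1}\sum_iz_iw_n(i)D_n(i)$. Given the $\beta_n$, the columns of $\Gamma_0$ are independent centered Gaussian vectors with covariance
$$\Omega=\frac\Sigma N+\frac\kappa K\sum_{n\le K}\beta_n\beta_n^T .$$
The vectors
$$\beta'_n:=\mathbb E[\beta_n\mid\iota_n]=\frac1N\sum_iz_i|z_i|^2-2\Sigma z_{\iota_n}$$
are i.i.d. They satisfy $|\beta'_n|\le1$, $\mathbb E\beta'_n\beta_n'^T\succeq4\mu^3I$ and $\mathbb E|\beta_n-\beta'_n|^2\le\nu/(\kappa N)$.

Suppose first that $\kappa N\ge16\nu/(\mu^3\delta)$. By the Chebyshev and Markov inequalities, with probability at least $1-\delta/4$,
$$\frac1K\sum_n\beta'_n\beta_n'^T\succeq3\mu^3I,\qquad \frac1K\sum_n|\beta_n-\beta'_n|^2\le\frac{\mu^3}2 .$$
For a unit vector $u$ we have $(u^T\beta_n)^2\ge\frac12(u^T\beta'_n)^2-|\beta_n-\beta'_n|^2$. Hence $\Omega\succeq\mu^3\theta I$ on this event.

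In the opposite case $\theta\le C/(\delta N)$, so $\Omega\succeq\Sigma/N\succeq c\delta\theta I$.

The matrix $\Omega^{-1/2}\Gamma_0$ is standard Gaussian. Its least singular value is at least $p^{-1/2}$ times the least distance from a column to the span of the others. It therefore exceeds $c\delta$ with probability at least $1-\delta/4$. This proves the claim on $\mathcal A_0$.

Moreover, $\mathbb E\|x_0\|_N^2\le p(1+\nu)$ and $\|R_0\|_N\le\|\Gamma_0^{-1}\|\,\|x_0\|_N$. Thus
$$a_0:=\mathbb E\big[\|R_0\|_N^2\mathbf 1_{\mathcal A_0}\big]\le C\delta^{-3}/\theta . \tag{8}$$

**Step 2: one round.** Let $\mathbb E_r$ denote expectation given the past of round $r$, and suppose that $\Gamma_r$ is invertible. Put $\Delta_r=\operatorname{Cov}(z,\zeta_r)$. The array $\Sigma^{-1}z+R_r$ has squared norm at most $t_r:=3/\mu+\|R_r\|_N^2$. Applying Lemma 1(b) to it gives
$$\mathbb E_r|\zeta_r(i)|^2\le\frac{\nu t_r}{m_r},\qquad \mathbb E_r|\Delta_r|^2\le\frac{\nu\theta t_r}{m_r}. \tag{9}$$

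Let $\zeta_r^\perp$ be $\zeta_r$ minus its orthogonal projection onto the affine functions of $z$. By (3) and (5),
$$\Gamma_{r+1}=(\alpha I+\Sigma+\Delta_r)\Gamma_r,\qquad R_{r+1}=(\alpha I+\Sigma+\Delta_r)^{-T}(\alpha R_r+\zeta_r^\perp),$$
where the second identity holds whenever the inverse exists. Define
$$\mathcal A_{r+1}=\mathcal A_r\cap\{|\Delta_r|\le\mu/2\},\qquad a_r=\mathbb E\big[\|R_r\|_N^2\mathbf 1_{\mathcal A_r}\big].$$
On $\mathcal A_{r+1}$ the inverse exists and has norm at most $2/\mu$. Use this bound, enlarge $\mathcal A_{r+1}$ to $\mathcal A_r$, and recall that $\mathbb E_r\zeta_r^\perp=0$. Since $\alpha\le\mu/8$ and $m_r\ge K\ge64\nu/\mu^2$,
$$a_{r+1}\le\frac4{\mu^2}\Big(\alpha^2a_r+\frac{\nu(3/\mu+a_r)}{m_r}\Big)\le\frac{a_r}8+\frac C{m_r}.$$
As $m_{r+1}\le2m_r$, induction gives
$$a_r\le8^{-r}a_0+C/m_r . \tag{10}$$

**Step 3: the failure probability.** We have $\sum_r1/m_r\le(\ell+2)/K$, and $\theta(\ell+2)$ is bounded by an absolute constant. By Markov's inequality and (8)–(10),
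$$\sum_r\mathbb P(\mathcal A_r\setminus\mathcal A_{r+1})\le C\theta\sum_r\frac{1+a_r}{m_r}\le\frac{C\theta(\ell+2+a_0)}K\le\frac{C\delta^{-3}}K\le\frac\delta2 .$$
Hence $\mathbb P(\bigcap_r\mathcal A_r)\ge1-\delta$.

**Step 4: the rate.** For $n\ge n_0$, let $r+1$ be the last completed round and set $\mathcal G_n=\mathcal A_r$. For smaller $n$, let $\mathcal G_n$ be the whole space. We have
$$n<K+T_0+\dots+T_{r+2}\le(\ell+1)T_0+8T_r .$$
Therefore $T_r\ge n/16\ge KT_0$, so $2^{r-\ell}\ge K$. Also $m_r\le2K\,2^{r-\ell}\le K\theta2^r$ and $\theta a_0\le K$. It follows that $8^{-r}a_0m_r\le K^24^{-r}\le1$, and (10) gives $a_r\le C/m_r$.

Lemma 1(a), applied to round $r+1$, gives
$$\mathbb E_{r+1}\mathcal E_r(i)\le C\big(m_r^{-1}+|\zeta_r(i)|^2+\|\zeta_r\|_N^2+\|R_r\|_N^2\big).$$
Together with (9), this yields
$$\mathbb E[\mathcal E_r(i)\mathbf 1_{\mathcal A_r}]\le C(m_r^{-1}+a_r)\le\frac C{\kappa n}.$$
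Proposition 1 completes the proof. ∎

## Appendix D. Proofs of Proposition 2 and Theorem 3

**Proof of Proposition 2.** The update commutes with orthogonal maps. We may therefore assume that $O=I$ is optimal in the definition of $\operatorname{RMSE}(v)$, and write $v=z+\bar v+\xi$ with $\bar\xi=0$ and $\|\xi\|_N=e$. First-order optimality in $O$ shows that $B=\operatorname{Cov}(\xi,z)$ is symmetric. Put $\Xi=\operatorname{Cov}(\xi,\xi)$. Then $\|B\|\le e$ and $\|\Xi\|\le e^2$.

Let $t=\operatorname{Cov}(v,\,|z|^2-|v-\bar v|^2)$. Since $|v(j)-\bar v|\le5/2$, we have $|t|\le9e$. Expanding the squared distances in Lemma 1(a),
$$\begin{aligned}\mathbb E[v,\rho]_i&=t-2\operatorname{Cov}(v,z)z_i+2\operatorname{Cov}(v,v)(z_i+\xi(i))\\&=t+2(B+\Xi)z_i+2(\Sigma+2B+\Xi)\xi(i).\end{aligned} \tag{11}$$
With $b=\bar v-t/2$, the mean of the update before projection is thus
$$z+b+\big\{(I-\Sigma)\xi-Bz\big\}-\big\{\Xi z+(2B+\Xi)\xi\big\}.$$

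The second brace has norm at most $4e^2$. For the first, write $\xi=Wz+\xi^\perp$ with $\operatorname{Cov}(\xi^\perp,z)=0$, so that $B=W\Sigma$. The first brace is then the orthogonal sum
$$(W-\Sigma W-W\Sigma)z+(I-\Sigma)\xi^\perp .$$
Each entry $W_{kl}$ is multiplied by $1-s_k-s_l\in[0,1-2\mu]$, and $\|Wz\|_N^2=\sum_{k,l}W_{kl}^2s_l$. So the first brace has norm at most $(1-\mu)e$. The mean update is therefore within $(1-\mu/2)e$ of $z+b$.

Next, $\big|d_{ij}^2-|v(i)-v(j)|^2\big|\le5|\xi(i)-\xi(j)|$ and $|v(j)-v(j')|\le4$. Lemma 1(a) gives
$$\frac1N\sum_i\operatorname{Var}[v,\rho]_i\le C\frac{\sigma^2+e^2}m. \tag{12}$$
Since $|b|\le1$, every $z_i+b$ lies in the ball of radius $2$, and $\Pi$ does not increase the distance to it. This proves the first bound. The second follows from (11), (12) and $|v'(i)-v(i)|\le\frac12|[v,\rho]_i|$. ∎

**Proof of Theorem 3.** We obtain failure probability $3\delta$; replacing $\delta$ by $\delta/3$ gives the statement. Choose $\alpha$ and $K$ as in Theorem 2, and let $\varepsilon_0=c\delta$. Put $e_k=\operatorname{RMSE}(v_k)$.

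On $\mathcal G_{n_1}$ we have $|v_0(i)-O_r^Tz_i|^2\le9\operatorname{err}_{n_1}(i)$. By Theorem 2, there is thus $n_1\le C_\delta\ell/\kappa$ such that, with $\mathcal B_0=\mathcal G_{n_1}$, both $\mathbb E[e_0^2\mathbf 1_{\mathcal B_0}]$ and $\mathbb E[|\bar v_0|^2\mathbf 1_{\mathcal B_0}]$ are at most $\varepsilon_0^2$.

Let $\mathcal B_{k+1}=\mathcal B_k\cap\{e_k\le\mu/40,\ |\bar v_k|\le1/2\}$. This event is determined before round $k$. Choose $K'\ge2$ so that $(1-\mu/2)^2+C/K'\le(1-\mu/4)^2$. Proposition 2 gives, by induction,
$$\mathbb E[e_k^2\mathbf 1_{\mathcal B_k}]\le\varepsilon_k^2,\qquad \mathbb E\big[\|v_{k+1}-v_k\|_N^2\mathbf 1_{\mathcal B_{k+1}}\big]\le C\varepsilon_k^2 .$$
Hence the variable
$$V=|\bar v_0|\mathbf 1_{\mathcal B_0}+\sum_k\big(e_k\mathbf 1_{\mathcal B_k}+\|v_{k+1}-v_k\|_N\mathbf 1_{\mathcal B_{k+1}}\big)$$
has mean at most $C\varepsilon_0$. On each $\mathcal B_k\setminus\mathcal B_{k+1}$ we have $V\ge\mu/40$. For small $c$, Markov's inequality gives $\mathbb P(\bigcap_k\mathcal B_k)\ge1-2\delta$.

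It follows that $\mathbb P(e_k>\varepsilon)\le3\delta$ whenever $\varepsilon_k\le\sqrt\delta\,\varepsilon$. Since $\varepsilon_k$ is geometric, the rounds before the first such $k$ last at most $C_\delta\kappa^{-1}(1+\log(1/\varepsilon)+\sigma^2/\varepsilon^2)$ slots in total. Adding $n_1$ gives (6). ∎

## Appendix E. Proof of Theorem 4

In this appendix the constants are absolute and the axes are not normalized. Draw
$$z_i=z_i^0+h\,\omega_i\mathbf e_1,$$
where the $z_i^0$ are independent and uniform in the centered ball of radius $1/4$, the $\omega_i$ are independent uniform signs, and $0\le h\le1/4$. The diameter is at most one, and the law of $z_i$ has covariance at least $I/80$. Since $N\ge1/\varepsilon_*$, the network is $\mu$-spread with probability at least $0.9$. Under this prior, the protocol therefore fails with probability at most $0.2$.

**A reduction to pairs.** Let $v$ be the output and let $a>0$. Call a pair $i\ne j$ *wrong* if $\big||v(i)-v(j)|-d_{ij}\big|\ge a$.

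Suppose that each pair in a set $I$, with $|I|\ge2$, is wrong with probability at least $0.4$. Then, with probability at least $1/4$, at least a fifth of these pairs are wrong. Under any rigid alignment, the two squared errors of a wrong pair sum to at least $a^2/2$. Averaging over pairs gives
$$\mathbb P\Big(\operatorname{RMSE}(v)^2\ge\frac{a^2|I|}{20N}\Big)\ge\frac14. \tag{13}$$

To bound the probability of a wrong pair, condition on the schedule $(\iota_s,Q_{s,k})_{s,k}$. Let $z\mapsto z'$ be given by a measure-preserving involution of the prior. Let $\mathrm{TV}$ be the total variation distance between the laws of $(v(i),v(j))$ under $z$ and under $z'$. If $|d_{ij}-d'_{ij}|\ge2a$, every output is wrong for one of the two configurations. Hence
$$2\,\mathbb P(\text{wrong})\ge\mathbb P(|d_{ij}-d'_{ij}|\ge2a)-\mathbb E\,\mathrm{TV}. \tag{14}$$

**Agreeing on a frame.** Take $h=0$. Build a set $P_i$ by starting from $\{i\}$, scanning the slots from $n$ down to $1$, and adding the sender whenever a current member receives its packet. The output $v(i)$ depends on the positions only through measurements within $P_i$.

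If $P_i\cap P_j=\emptyset$, replace $z_k$ by $-z_k$ for all $k\in P_j$. This preserves the distances within both sets, so $\mathrm{TV}=0$. For some absolute $a_0>0$,
$$\mathbb P\big(\big||z_i-z_j|-|z_i+z_j|\big|\ge2a_0\big)\ge0.9 .$$
By (14) with $a=a_0$, given any such schedule the pair is wrong with probability at least $0.45$.

Suppose that during the scan the two sets are still disjoint, with sizes $k$ and $k'$. They meet at the next step with probability at most $(2q/N+q^2)kk'$. Indeed, the sender must belong to one set and be heard by the other, or be heard by both. If they stay disjoint, at most one of them grows. The expected product of their sizes on that event is thus at most $(1+2q)kk'$. Summing over the steps,
$$\mathbb P(P_i\cap P_j\ne\emptyset)\le\Big(\frac{2q}N+q^2\Big)\sum_{s=0}^{n-1}(1+2q)^s\le\theta e^{2qn}.$$
If this is at most $0.1$, every pair is wrong with probability at least $0.405$. For small $\varepsilon_*$, (13) then contradicts the failure bound $0.2$. Therefore
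$$2qn>\log\frac1{10\theta}. \tag{15}$$

**Reaching almost all nodes.** Keep $h=0$, and let $I$ be the set of nodes that have received nothing. Its size stochastically dominates a binomial variable with parameters $N$ and $(1-q)^n\ge e^{-2qn}$.

Suppose $e^{-2qn}\ge\sqrt\varepsilon$. Since $N\sqrt\varepsilon\ge\varepsilon_*^{-1/2}$, we have $|I|\ge N\sqrt\varepsilon/2\ge2$ with probability at least $0.9$. For $i\in I$ we have $P_i=\{i\}$, so (13) applies conditionally on the schedule. With probability at least $0.225$, it gives $\operatorname{RMSE}(v)^2\ge a_0^2\sqrt\varepsilon/40>\varepsilon^2$. This is a contradiction, so
$$4qn>\log(1/\varepsilon). \tag{16}$$

**Averaging the noise.** Let $\sigma>0$ and $h>0$, and obtain $z'$ by flipping $\omega_i$. Since $d_{ij}+d'_{ij}\le2$,
$$|d_{ij}-d'_{ij}|\ge2h\,|\mathbf e_1^T(z_i^0-z_j)|.$$
This is at least $2a_1h$ with probability at least $0.9$, for an absolute $a_1\in(0,1)$. Choose $h=5\varepsilon/a_1$, which is at most $1/4$ for small $\varepsilon_*$.

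Only measurements involving node $i$ change their law. Their expected number is at most $2qn$, and the schedule is independent of the positions. The Kullback–Leibler divergence of one measurement between $i$ and $k$ is at most $8h^2/\sigma^2$ in the Gaussian model. In the log-normal model it equals $2\tau^{-2}\log^2(d_{ik}/d'_{ik})$, where $\tau^2\ge\sigma^2/2$.

The vector $u=z_i^0-z_k$ has a bounded density supported in the unit ball. For $|u|\ge2h$ we have $|\log(d_{ik}/d'_{ik})|\le4h/|u|$. By scaling, the region $|u|<2h$ contributes at most $Ch^p$ to $\mathbb E\log^2(d_{ik}/d'_{ik})$.

The mean divergence per measurement is therefore at most $C\chi\varepsilon^2/\sigma^2$, where $\chi=\log(1/\varepsilon)$ in the planar log-normal model and $\chi=1$ otherwise. The outputs are randomized functions of the measurements and the schedule. The inequalities of Pinsker and Jensen thus give
$$\mathbb E\,\mathrm{TV}\le C\sqrt{qn\chi\varepsilon^2/\sigma^2}.$$
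If this is at most $0.1$, then (14), averaged over the schedule, shows that every pair is wrong with probability at least $0.4$ for $a=5\varepsilon$. By (13), $\operatorname{RMSE}(v)>\varepsilon$ with probability at least $1/4$, a contradiction. Hence
$$qn\ge\frac{c\,\sigma^2}{\chi\varepsilon^2}. \tag{17}$$

For small $\varepsilon_*$, (16) gives $qn\ge1$, and then (15) gives $\ell\le Cqn$. Adding this bound to (16) and (17) proves the theorem. ∎
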